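# The quantum query complexity of finding stationary points with lower-order oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz $p$th derivative, $p\ge4$, and initial gap at most $\Delta$, with no prescribed bounds on its lower-order derivatives. We determine the power of $n$ in the number of quantum queries needed to find an $\epsilon$-stationary point when the oracle returns derivatives only through order $q<p$. Put $K=L^{1/p}\Delta\epsilon^{-(p+1)/p}$ and $r=p-\max\{q,1\}$. We show that $\mathcal O_p(n^r+n^{r(r+1)/(2p)}K)$ queries suffice, and that this is optimal up to a factor $n^{o(1)}$ whenever $1\le K\le n^{\mathcal O(1)}$. For value and gradient oracles the lower bound allows unlimited precision. For $q\ge2$ it assumes that query points have $n^{o(1)}$ bits per coordinate, while the replies may be exact. For $q\ge1$ the upper bound is attained by a classical deterministic method. In this setting, therefore, the known factors $n^{1/p}$ for $q=p-1$ and $n^{3/p}$ for $q=p-2$ have optimal exponents, even among quantum algorithms.

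## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is possibly nonconvex, $\nabla^pf$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$. The task is to return an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\epsilon$. After rescaling, the three parameters enter only through
$$K:=L^{1/p}\Delta\,\epsilon^{-(p+1)/p}.$$
With derivatives through order $p$, regularized Taylor methods use $\mathcal O_p(1+K)$ queries [5], and this is optimal in high dimension [7].

If the oracle stops at order $q<p$, the missing tensors can be rebuilt by finite differences. The dependence on $\epsilon$ survives, at the price of a power of $n$. For $q=p-1$, Doikov and Grapiglia [9] obtain the leading term $n^{1/p}K$ by reusing each reconstruction for many steps. For $q=p-2$, Kabgani [16] refreshes the two missing tensors at different rates and obtains $n^{3/p}K$. That paper shows that the exponent $3/p$ minimizes its own query bound over the two refresh lengths, and it leaves lower oracle orders open. It does not decide whether such powers of $n$ belong to the problem or only to the method.

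Known lower bounds do not settle this for $p\ge4$. First-order methods need order $\epsilon^{-5/3}$ queries in high dimension for every $p\ge3$ [22, 23]. This forces some dependence on $n$ when $q=1$, without identifying it. Sharper dimension-dependent results concern $p=2$ [2, 20].

The question is particularly natural for quantum algorithms, because finite differences are where these are known to gain. Jordan's algorithm obtains a whole gradient from a constant number of function queries [12, 15]. One might hope for a similar gain at each missing order, or for a quadratic speedup of the reconstructions. The quantum lower bounds of [11, 21] use a dimension exceeding the number of queries, so they cannot exclude either possibility. We show that, for $p\ge4$ and in the model below, the passage from values to gradients is the only place where superposition can save a power of $n$.

### 1.1 Contributions

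Let $p\ge4$ and $0\le q<p$, and put
$$r:=p-\max\{q,1\},\qquad \alpha:=\frac{r(r+1)}{2p}.$$

**(i) A quantum lower bound.** For fixed $\delta,A>0$, all large $n$, and $1\le K\le n^A$, every quantum algorithm needs at least
$$n^{-\delta}\left(n^r+n^\alpha K\right)/\beta$$
queries (Theorem 7.3). Here $\beta$ is the number of bits per coordinate in a query point. For $q\le1$ the factor $1/\beta$ is absent and the precision is unrestricted.

**(ii) A matching method.** The multi-rate idea of [16] extends to every oracle order and gives $\mathcal O_p(n^r+n^\alpha K)$ queries (Theorem 3.2). The method is classical for $q\ge1$. Under the conditions of (i), with $\beta=n^{o(1)}$ when $q\ge2$, the complexity is thus as follows, up to $n^{o(1)}$.

| Oracle order | Quantum query complexity |
|---|---|
| $q=p-1$ | $n+n^{1/p}K$ |
| $q=p-2$ | $n^2+n^{3/p}K$ |
| $q=0$ or $q=1$ | $n^{p-1}+n^{(p-1)/2}K$ |

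**(iii) A technique for lower bounds far above the dimension.** We store a long string in a noisy tensor so that $N$ quantum queries yield essentially a polynomial of degree about $N$ in that string. The string encodes a sign that polynomials of this degree cannot detect. We then build an objective whose approximate stationary points all reveal the sign.

Several ingredients come from complexity theory. We use the polynomial method [4], the degree amplification of Bun and Thaler [6], and a recursion in the spirit of cheat sheets [1]. The passage to polynomials is related to block composition [19] and to the leftover hash lemma [14]. The objective follows the principle that recursions with unique verifiable answers are local search problems [13], and it enforces circuits by squared penalties, as in [10].

### 1.2 Organization

Section 2 fixes the model, and Section 3 proves the upper bound. Section 4 constructs the encoded string, Section 5 stores it in tensors, and Section 6 builds a potential that decodes it. Section 7 turns the potential into an admissible objective and proves the lower bound. Section 8 concludes. Two technical proofs are in the appendix.

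## 2 Preliminaries and notation

Vectors carry the Euclidean norm. The norm of a multilinear form is its largest absolute value on unit vectors. We write $[Q]=\{1,\dots,Q\}$.

**Assumption 2.1.** The function $f$ is in $C^p(\mathbb R^n)$, $\nabla^pf$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$. The numbers $n,p,L,\Delta,\epsilon$ are known to the algorithm.

**Definition 2.2 (Quantum order-$q$ algorithm).** Let $\mathcal F_q(x)=(f(x),\dots,\nabla^qf(x))$. An algorithm has a countable query set $\mathcal X\subset\mathbb R^n$ and acts on $\ell^2(\mathcal X)\otimes\mathcal H$, with $\mathcal H$ separable. Starting from a fixed state, it alternates unitaries independent of $f$ with $N$ queries
$$\sum_{x\in\mathcal X}|x\rangle\langle x|\otimes U_{t,x}(\mathcal F_q(x)),\qquad t=1,\dots,N,$$
where each $U_{t,x}$ is a measurable unitary-valued function. A final measurement returns a point. The algorithm is *correct* if, for every $f$ satisfying Assumption 2.1, this point is $\epsilon$-stationary with probability at least $2/3$. It has *precision* $\beta\ge1$ if $|\mathcal X|\le2^{\beta n}$.

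The definition includes phase oracles, digital oracles of any accuracy, their inverses, and classical randomized algorithms that read such digital replies.

A *network* of width $S$ and depth $h$ is a composition of $h$ maps between spaces of dimension at most $S$. Each coordinate of each map is either a polynomial of degree at most two, or $s|s|$ for one input coordinate $s$. Let $\vartheta_{[a,b]}$ be the $C^1$ step that is $0$ below $a$, is $1$ above $b$, and is quadratic on each half of $[a,b]$. It is computed by a network of constant size.

We use two standard estimates. First, if $e$ is a uniform sign vector, $0\preceq A\preceq I$, and $0\le\theta\le1/4$, then
$$\mathbb E\exp(\theta e^\top Ae)\le\det(I-2\theta A)^{-1/2}\le\exp(2\theta\operatorname{tr}A).\tag{2.1}$$
Second, suppose that a random $k$-linear form on spaces of dimension at most $d$ is centered subgaussian with variance proxy $\sigma^2$ at each tuple of unit vectors. A net argument bounds its norm by $C_k\sigma\sqrt d$ with probability at least $1-e^{-d}$.

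## 3 The multi-rate method for every oracle order

Assume $n\ge2$ and, at first, $q\ge1$. For a sufficiently large constant $C_p$, define the step radius $s$ by
$$C_pL\,n^{r(r+1)/2}s^p=\epsilon.$$

For a multi-index $\gamma$ with $|\gamma|\le r$, the tensor-product difference formula with nodes in $h\{0,\dots,r\}^{\operatorname{supp}\gamma}$ computes $\partial^\gamma$ exactly on polynomials of degree $r$. Applied to $\nabla^qf$, it has entrywise error $\mathcal O_p(Lh^{r+1-|\gamma|})$. Take $h$ to be a small constant times $sn^{-p/2}$. Then, for $0\le b\le r$, a total of $\mathcal O_p(n^b)$ queries in $h\mathbb Z^n$ approximates every $\nabla^if$, $i\le q+b$, at a lattice point, with error at most $Ls^{p+1-i}$. Sufficiently accurate rounded replies are enough.

**Algorithm 1.** Start with $x_0=0$ and the polynomial $P=0$. For $t=0,1,\dots$:

1. Let $b\le r$ be maximal with $n^b\mid t$. Choose a lattice point $\bar x_t$ within distance $s$ of $x_t$.
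2. Approximate the derivatives through order $q+b$ at $\bar x_t$. Add to $P$ the polynomial of degree at most $q+b$ that gives it these derivatives there.
3. If $\|\nabla P(x)\|<3\epsilon/4$ for some $x$ with $\|x-x_t\|<s$, return $x$.
4. Otherwise choose $x_{t+1}$ with $\|x_{t+1}-x_t\|<s$ and $P(x_{t+1})<P(x_t)-\epsilon s/2$.

The point in step 4 exists, as one sees by following the normalized gradient flow of $P$. Since the inequalities are strict, the iterates may be taken rational.

**Lemma 3.1.** After step 2, $\|\nabla f-\nabla P\|\le\epsilon/4$ on the ball $B(x_t,s)$.

*Proof.* Put $e=f-P$ and $\delta_b=L\prod_{i=b}^r(n^is)$, with $\delta_{r+1}=L$. We show by downward induction on $b$ that $\|\nabla^{q+b}e\|=\mathcal O_p(\delta_b)$ on $B(x_t,s)$ for every $t$.

On the ball of each iteration, $\nabla^{q+b}e$ is $\mathcal O_p(\delta_{b+1})$-Lipschitz. This is Assumption 2.1 when $b=r$, and the induction hypothesis otherwise. Updates of lower degree do not change $\nabla^{q+b}e$. At its last update, fewer than $n^b$ iterations ago, its norm at the lattice point was at most $Ls^{r+1-b}\le\delta_b$. The polygonal path from that point through the iterates to any point of $B(x_t,s)$ has length at most $(n^b+1)s$. Since $n^bs\,\delta_{b+1}=\delta_b$, the claim follows.

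Taylor expansion at $\bar x_t$ now gives $\|\nabla e\|=\mathcal O_p(\delta_0s^{q-1})=\mathcal O_p(Ln^{r(r+1)/2}s^p)$. ∎

**Theorem 3.2 (Upper bound).** Let $0\le q<p$, $n\ge2$ and $K\ge1$. There is a correct order-$q$ algorithm with $\mathcal O_p(n^r+n^\alpha K)$ queries. For $q\ge1$ it is classical and deterministic, with precision $\mathcal O_p(\log(nK))$.

*Proof.* Let $q\ge1$. By Lemma 3.1, the returned point is $\epsilon$-stationary and each other iteration decreases $f$ by at least $\epsilon s/4$. There are thus at most $I=1+4\Delta/(\epsilon s)=\mathcal O_p(n^\alpha K)$ iterations. They cost $\mathcal O_p\big(\sum_{b\le r}n^b(1+I/n^b)\big)$ queries. All queries lie in $h\mathbb Z^n$ within distance $\mathcal O_p(Is)$ of the origin, which gives the precision.

For $q=0$ we simulate the method for $q=1$. A difference formula with $p+1$ nodes and a sufficiently small step approximates $v\mapsto\langle\nabla f(x),v\rangle$ arbitrarily well on a finite grid, with an error controlled by $L$ alone. Given any upper bound on $\|\nabla f(x)\|$, Jordan's algorithm [15], used with such a formula as in [12], therefore estimates $\nabla f(x)$ with $\mathcal O_p(1)$ queries. Enlarging the grid makes the error and the failure probability as small as desired.

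It remains to bound the gradient on the bounded region used, for which it suffices to bound the Taylor coefficients at $0$. Query the $\mathcal O_p(n^{p-1})$ points of $\{0,\dots,p\}^n$ with at most $p-1$ nonzero coordinates. Interpolation determines, up to $\mathcal O_p(L)$, every coefficient except those of products of $p$ distinct variables. For such a monomial, give its variables values $\pm1$ that make it negative, and set the others to zero. The inequality $f\ge f(0)-\Delta$ then bounds its coefficient. ∎

## 4 An encoding with short verifiable keys

We now begin the lower bound. An order-$0$ algorithm is also an order-$1$ algorithm, so we assume $q\ge1$.

Fix integers $\nu\ge20$ and $J\le\bar J$ with $J\ge r\nu-1$. The parameter $Q$ tends to infinity through the powers of a constant $B$, chosen in Lemma 5.1. Set
$$m=Q^\nu,\qquad \kappa=Q^{1/(10\bar J)},\qquad \eta=Q^{-7}.$$
**The letter $c$ denotes constants depending only on $p$.** The letter $C$ denotes constants that may also depend on $\nu$ and $\bar J$. Factors $Q^c$ become negligible when $\nu$ is large.

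### 4.1 Hiding a sign from polynomials

A signed measure $\delta$ on a finite set $\Omega\subset\mathbb R^k$ is *$(D,\gamma)$-null* if $|\int P\,d\delta|\le\gamma\max_\Omega|P|$ for every polynomial of degree less than $D$. By duality, this means $\delta=\psi+e$, where $\psi$ annihilates these polynomials and $\|e\|_1\le\gamma$.

An *encoding* of a sign is a pair of probability measures $\mu_\pm$. Write $\bar\mu=(\mu_++\mu_-)/2$ and $\delta=(\mu_+-\mu_-)/2$. The encoding is *$(D,\gamma)$-hiding* if $\delta$ is $(D,\gamma)$-null. For strings of signs, $\Omega$ is always the whole cube.

To *share* a sign $b$ into $k$ parts, draw $k$ uniform signs conditioned on having product $b$. Encoding the parts independently gives the law $\bar\mu^{\otimes k}+b\,\delta^{\otimes k}$. The following is a simple XOR lemma; compare [18].

**Lemma 4.1.** If an encoding is $(D,1/64)$-hiding, then $\delta^{\otimes k}$ is $(kD/2,2^{-k})$-null.

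*Proof.* Expand $(\psi+e)^{\otimes k}$. Terms with at least $k/2$ factors $\psi$ annihilate degrees below $kD/2$. The remaining terms have total norm at most $2^k(65/64)^{k/2}64^{-k/2}\le2^{-k}$. ∎

The *shuffle* of $\xi\in\{\pm1\}^M$ is the following random string. Share each $\xi_i$ into $k=\lceil6\log_2M\rceil$ parts $\xi_{i,a}$. Put the items $(i,a,\xi_{i,a})$ in uniformly random distinct slots of a list of length $3kM$, leaving the other slots blank. Write each slot with $\mathcal O(\log M)$ signs. The next lemma adapts the amplification step of [6].

**Lemma 4.2.** Let $M$ be large, $1\le D\le M$, and $\gamma\le1$. Shuffling a $(D,\gamma)$-hiding encoding of length $M$ gives a $(\frac12M^{1/3}D^{2/3},\gamma+4/M)$-hiding encoding.

*Proof.* Put $\tau=\lceil(M/D)^{2/3}\rceil$. Let $P$ be bounded by $1$ on the cube and have degree $d<\frac12M^{1/3}D^{2/3}$. Then $d<\min\{D\sqrt\tau,M/\tau\}$.

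Let $x\in\mathbb N_0^{2kM}$ record the multiplicities of the possible items, and let $|x|$ be their sum. The probability that $j$ given slots hold given symbols is a product of $j$ affine functions of $x$. Hence, as in [3], the average of $P$ over all arrangements is a polynomial $\bar P(x)$ of degree at most $d$. It is bounded by $1$ for $|x|\le3kM$. Its iterated differences at $0$ are at most $2^d$ in absolute value, so Newton's formula gives
$$|\bar P(x)|\le(2+2|x|)^d\le M^{4d}\qquad\text{on }\{0,\dots,\tau\}^{2kM}.$$

One share determines a pair of multiplicities, either $(1,0)$ or $(0,1)$. By Markov's inequality, a univariate polynomial of degree $j<\sqrt\tau$ bounded by $1$ on $\{0,\dots,\tau\}$ has derivative at most $2j^2/(\tau-j^2)$ on $[0,\tau]$; see [17]. So this pair is a $(\sqrt\tau/12,1/64)$-hiding encoding on $\{0,\dots,\tau\}^2$. By Lemma 4.1, the multiplicities belonging to $\xi_i$ have law $\mu_{\xi_i}=\mu_0+\xi_i(\psi+e)$, where $\psi$ annihilates degrees below $\sqrt\tau$ and $\|e\|_1\le M^{-6}$. Consequently,
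$$R(\xi):=\int\bar P\,d\bigotimes_{i}(\mu_0+\xi_i\psi)$$
has degree at most $d/\sqrt\tau<D$.

Substitute $\mu_0+\xi_i\psi=\mu_{\xi_i}-\xi_ie$ and expand. The term without $e$ is $\mathbb E[P\mid\xi]$. The terms with $j\ge1$ factors $e$ have total norm at most $M^{-5j}$ and are supported on $|x|\le kM+2k\tau j$. There $|\bar P|\le1$ if $j\le M/\tau$, and $|\bar P|\le M^{4d}\le M^{4j}$ otherwise. Thus $|R(\xi)-\mathbb E[P\mid\xi]|\le2/M$ for every $\xi$. Apply the hypothesis to $R$. ∎

**Proposition 4.3 (Locks).** There is a power of two $\lambda\le(\log Q)^C$ such that, for each $1\le\ell\le J$, the following objects exist.

(a) A $(Q^\ell,o(1))$-hiding encoding by strings of length $Q^{\ell+1}$, called *locks*.

(b) A Boolean circuit of size $(\log Q)^C$ that decides whether $k\in\{\pm1\}^\lambda$ is *well formed* and outputs $\lambda$ *claims*, each consisting of a position and a sign.

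For each lock, exactly one well-formed $k$ makes all its claims true. This *key* has the encoded sign as its first entry.

*Proof.* Pad the sign to length $M_0=\lceil Q^{\ell+1/2}\rceil$. This is $(1,0)$-hiding. After $i$ shuffles, Lemma 4.2 gives hiding degree at least $M_0^{1-(2/3)^i}/8$. A bounded number of shuffles thus reaches $Q^\ell$. Each shuffle multiplies the length by at most $C\log^2Q$, so the result can be padded to length $Q^{\ell+1}$.

Define witnesses recursively. An entry of the last string is witnessed by a claim. An entry of an earlier string is witnessed by the values and slots of its shares, together with witnesses that these slots of the next string hold the corresponding items.

The key lists the encoded sign and all values and slots in its witness, with fixed padding. Well-formedness checks the padding, the ranges, and the products of the shares. For each pair $(i,a)$ exactly one item occurs, in exactly one slot, so the true witness is unique. The recursion has bounded depth and polylogarithmic branching. Repeat a claim if necessary to obtain exactly $\lambda$ of them. ∎

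### 4.2 A tree of locks

Take a complete $Q$-ary tree with leaves at level $0$ and root at level $J+1$. Starting from a *secret* sign at the root, assign signs and strings as follows.

* The secret is shared among the $Q$ children of the root.
* A node at level $1\le\ell\le J$ stores a lock encoding its sign. Its children form $\lambda$ fixed groups of size $Q/\lambda$, and the $a$th entry of its key is shared among group $a$.
* A leaf stores its sign, padded to length $Q$.

A node at level $\ell$ is a path $(j_J,\dots,j_{\ell+1},j)$. We place its string in *memory* $(\ell,j)$, at the *addresses* $\omega\in[Q]^{\{0,\dots,J\}}$ with $\omega_i=j_i$ for $i>\ell$. The digits $\omega_0,\dots,\omega_\ell$ specify a position in the string. A *cell* is a memory together with an address. The set $\mathcal A$ of cells has size $(J+1)Q^{J+2}$, and $\xi\in\{\pm1\}^{\mathcal A}$ denotes the whole stored string.

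**Proposition 4.4.** The string $\xi$ is a $(Q^J,o(1))$-hiding encoding of the secret.

*Proof.* We show that the subtree of a level-$\ell$ node is a $(D_\ell,1/64)$-hiding encoding of its sign, where $D_\ell=(Q/(2\lambda))^\ell$. This is trivial for leaves.

For $\ell\ge1$, take a polynomial of degree below $D_\ell$ bounded by $1$. Conditionally on the lock, replace the law of each group of subtrees in turn by $\bar\mu^{\otimes Q/\lambda}$. By Lemma 4.1 and induction, the expectation changes by at most $\lambda2^{-Q/\lambda}$ in total. The subtrees are now independent of the lock, and Proposition 4.3(a) applies because $D_\ell\le Q^\ell$.

At the root, Lemma 4.1 gives hiding degree $QD_J/2\ge Q^J$. ∎

## 5 Tensor storage and quantum queries

### 5.1 Storing the string

For $u\in\mathbb F_2^m$ write $\bar u=((-1)^{u_a})_a/\sqrt m$. The next lemma is proved in Appendix A.

**Lemma 5.1 (A robust code).** Let $B$ be a sufficiently large power of two, depending on $\nu$ and $\bar J$. There are $g\le\kappa$, $\varrho\ge1/\kappa$, and invertible binary matrices $G_1,\dots,G_g$ with the following properties. The unit vectors
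$$W(u)=g^{-1/2}\big(\overline{G_1u},\dots,\overline{G_gu}\big)\in\mathbb R^{gm}$$
are more than $8\varrho$ apart. With $\phi_u(y)=1-\vartheta_{[1,4]}(\|y-W(u)\|^2/\varrho^2)$, the maps
$$\mathcal D(y)=\sum_u\phi_u(y)\bar u,\qquad \rho(y,y')=\sum_{u,u'}\phi_u(y)\phi_{u'}(y')(-1)^{u\cdot u'}$$
are computed by networks of width $Cgm$ and depth $C\log Q$. Their coefficients are at most $Q^C$, and their intermediate values are polynomially bounded in $Q$ and the input norm.

The bumps $\phi_u$ have disjoint supports. Hence $\mathcal D$ and $\rho$ are bounded by $1$ and are $C\kappa$-Lipschitz.

For each cell $\omega$, draw independent uniform *public* words $u^1_\omega,\dots,u^q_\omega\in\mathbb F_2^m$. Draw the *hidden* word $u^0_\omega$ uniformly subject to
$$(-1)^{u^0_\omega\cdot u^q_\omega}=\xi_\omega.\tag{5.1}$$
Define
$$T^s=\sum_\omega e_\omega\otimes W(u^s_\omega)\quad(1\le s\le q),\qquad T^0=S+\sigma G,$$
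$$S=\sum_\omega e_\omega\otimes\bar u^1_\omega\otimes\dots\otimes\bar u^{q-1}_\omega\otimes W(u^0_\omega),$$
where $G$ has independent standard Gaussian entries and $\sigma=\eta/(\kappa\sqrt m)$.

We view the part of each tensor that belongs to one memory as a multilinear form. The lowest $r\nu$ address digits are grouped consecutively into $r$ arguments in $\mathbb R^m$. Each remaining digit gives an argument in $\mathbb R^Q$.

**Lemma 5.2.** With probability $1-o(1)$, the public words have the following properties. Every $u^q_\omega$ is nonzero, and the public forms have norm at most $\kappa$. For every $\xi$, with probability $1-o(1)$ uniformly in $\xi$, the forms of $T^0$ have norm at most $\kappa$ and those of $\sigma G$ have norm at most $\eta$.

*Proof.* For uniform $u$ and a unit vector $y$, each $G_iu$ is uniform. The triangle inequality for subgaussian norms therefore gives $\langle W(u),y\rangle$ a variance proxy $C/m$.

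With probability $1-o(1)$, no $u^q_\omega$ is zero or a row of some $G_i$. Conditioning on (5.1) then keeps $W(u^0_\omega)$ centered and at most doubles probabilities, so the same kind of bound holds for it.

By independence across cells, each form of $S,T^1,\dots,T^q$ has variance proxy $C/m$ at unit vectors. The net estimate gives norms at most $C\sqrt g$. For $\sigma G$ it gives $C\sigma\sqrt{gm}\le\eta$. ∎

### 5.2 From queries to polynomials

**Proposition 5.3.** Let $n\le mQ^3$. Suppose that the oracle reply at $x\in\mathbb R^n$ is determined by $x$, the public words, and $A_xT^0$. Here $A_x$ is a matrix with at most $Q^{p+1}m^q$ rows, whose entries are fixed polynomials in $x$ of degree at most $C$.

There is $c$ with the following property. Consider an algorithm of precision $\beta$ making $N\le Q^{J-c}/\beta$ queries or, when $q=1$, any algorithm making $N\le Q^{J-c}$ queries. With probability $1-o(1)$ over the public words, the probability $\pi(\xi)$ of a given output event is uniformly within $o(1)$ of a polynomial of degree less than $Q^J$ on $\{\pm1\}^{\mathcal A}$.

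*Proof.* Let $P(T^0)\in[0,1]$ be the probability of the event for a given tensor. Write $u=(u^0_\omega)_\omega$ and $\bar P(u)=\mathbb E_GP(S(u)+\sigma G)$. Expectations over $u$ below are uniform.

*Step 1: reduction to a factorization.* We will find a Hilbert-space-valued map $\Gamma$ that does not depend on the words $u^q_\omega$, such that
$$\bar P(u)=\langle a,\Gamma(u)\rangle+e(u),\qquad \|a\|\le1,\quad \mathbb E\|\Gamma\|^2\le2^{mQ^J/2},\quad \mathbb E|e|\le4^{-|\mathcal A|}.\tag{5.2}$$
The vector $a$ and the error $e$ may depend on all public words.

Assume this. When the $u^q_\omega$ are nonzero, (5.1) shows that the Fourier coefficient of $\pi$ at $I\subset\mathcal A$ is
$$\hat\pi(I)=\mathbb E_u[\bar P(u)\chi_I(u)],\qquad \chi_I(u)=\prod_{\omega\in I}(-1)^{u^0_\omega\cdot u^q_\omega}.$$
As the words $u^q_\omega$ vary, $\chi_I$ is uniform among $2^{m|I|}$ orthonormal characters. By Bessel's inequality, the mean of $\|\mathbb E_u[\chi_I\Gamma]\|$ over these words is at most $2^{-m|I|/2+mQ^J/4}$.

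The sum of these means over $|I|\ge Q^J$ is at most $2^{|\mathcal A|-mQ^J/4}=o(1)$. The error $e$ contributes at most $2^{-|\mathcal A|}$ in total. Hence $\sum_{|I|\ge Q^J}|\hat\pi(I)|=o(1)$ with probability $1-o(1)$, as required.

*Step 2: expansion over query points.* Suppose that $\mathcal X$ is finite. Expanding each query in both copies of the final state gives
$$P(T)=\sum_{\mathbf x\in\mathcal X^{2N}}F_{\mathbf x}(A_{x_1}T,\dots,A_{x_{2N}}T),\qquad |F_{\mathbf x}|\le1.\tag{5.3}$$

*Step 3: the case $q=1$.* Put $\tilde P(S)=\mathbb E_GP(S+\sigma G)$. Since $|P|\le1$, differentiating the Gaussian density bounds the $j$th derivative of $t\mapsto\tilde P(tS)$ by $\sqrt{j!}\,(\|S\|/\sigma)^j$. We have $\|S(u)\|^2=|\mathcal A|$. So the Taylor polynomial of $\tilde P$ at $0$, of a suitable degree $d\le Q^C$, has error at most $4^{-|\mathcal A|}$ at every $S(u)$.

By (5.3), this polynomial is a linear combination of monomials of degree at most $d$ in the entries of $A_{x_1}S,\dots,A_{x_{2N}}S$. Expand each such monomial in the coordinates of $\mathbf x$. Its coefficients are polynomials in $S$ that do not depend on $\mathbf x$. Together they span a fixed space $\mathcal V$ with
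$$\dim\mathcal V\le(d+1)^{2NQ^{p+1}m}(Cd+1)^{2Nn}\le2^{mQ^J/2}.$$
Restrict $\mathcal V$ to the points $S(u)$, let $\Gamma$ list an orthonormal basis of it in $L^2(u)$, and project $\bar P$ onto it. This gives (5.2).

The space $\mathcal V$ does not depend on $\mathcal X$. For countable $\mathcal X$, project onto a finite subset before each query and let the subset increase. The resulting probabilities lie in $[0,1]$ and converge pointwise, so the distance bound passes to the limit.

*Step 4: general $q$.* Let $\Pi_{\mathbf x}$ project onto the span of the rows of $A_{x_1},\dots,A_{x_{2N}}$. Call $u$ *good* if $\|\Pi_{\mathbf x}S(u)\|^2\le\sigma^2mQ^J/4$ for every $\mathbf x$.

Split $S=g^{-1/2}\sum_{i\le g}S_i$ according to the blocks of $W$. Then $\|\Pi S\|^2\le\sum_i\|\Pi S_i\|^2$ for every orthogonal projection $\Pi$. The tensor $S_i$ is multilinear in $q$ independent families of uniform signs, coming from $G_iu^0,u^1,\dots,u^{q-1}$.

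In any one family, $m\|\Pi S_i\|^2$ is a quadratic form with matrix between $0$ and $I$. This remains true after averaging over other families. Each use of (2.1) thus replaces this quantity by its conditional mean and doubles $\theta$. With $\theta=2^{-q-1}$ we obtain
$$\mathbb E\exp\big(\theta m\|\Pi S_i\|^2\big)\le\exp\big(m^{1-q}\operatorname{rank}\Pi\big).$$

If $u$ is not good, then $m\|\Pi_{\mathbf x}S_i\|^2>mQ^{J-15}$ for some $\mathbf x$ and $i$. There are $M\le2^{2N\beta n}$ tuples $\mathbf x$, and $m^{1-q}\operatorname{rank}\Pi_{\mathbf x}\le2NQ^{p+1}m$. For large $c$, a union bound makes the probability of this event at most $\exp(-mQ^{J-16})=o(4^{-|\mathcal A|})$. Therefore, with probability $1-o(1)$ over $u^1,\dots,u^{q-1}$, all but a $4^{-|\mathcal A|}$ fraction of the $u$ are good.

Let $L_v(G)=\exp(\langle v,G\rangle-\|v\|^2/2)$, so that $\mathbb EL_v^2=e^{\|v\|^2}$. Regard $F_{\mathbf x}$ as a function of $\Pi_{\mathbf x}T$. A Gaussian change of measure gives
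$$\mathbb E_GF_{\mathbf x}(S+\sigma G)=\mathbb E_G\big[F_{\mathbf x}(\sigma G)L_{\Pi_{\mathbf x}S/\sigma}(G)\big].$$
In the direct sum of $M$ copies of $L^2(G)$, take $a=M^{-1/2}(F_{\mathbf x}(\sigma\,\cdot))_{\mathbf x}$. Take $\Gamma(u)=M^{1/2}(L_{\Pi_{\mathbf x}S(u)/\sigma})_{\mathbf x}$ for good $u$, and $\Gamma(u)=0$ otherwise. Then $\|\Gamma\|^2\le M^2e^{mQ^J/4}\le2^{mQ^J/2}$, which proves (5.2). ∎

## 6 A potential that decodes the secret

We construct a function $\Phi$ whose approximate stationary points contain the keys of the children of the root. At each level, it selects the first child whose key is missing and uses the lower levels to compute that key. Throughout this section the norm bounds of Lemma 5.2 are assumed.

### 6.1 Construction

For $1\le\ell\le J$ and $j\in[Q]$ there are a *register* $w_{\ell,j}\in\mathbb R^\lambda$ and $\lambda$ *ports*, one for each claim. For $\ell=0$ and $j\in[Q]$ there is one port and no register. Each port has variables $y^0,\dots,y^q\in\mathbb R^{gm}$. Its *reading* is $\rho(y^0,y^q)$.

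Put
$$D(w)=\sum_a(w_a^2-1)^2,\qquad \chi=1-\vartheta_{[0,1/4]}\circ D,\qquad \chi^+=1-\vartheta_{[1/3,1/2]}\circ D.$$
On the support of $\chi^+$, every $|w_a|$ exceeds $1/2$. The candidate key $k=\operatorname{sign}w$ is locally constant there, and it is used nowhere else.

Write $\vartheta_0=\vartheta_{[1/4,1/2]}$ and $\vartheta_1=\vartheta_{[1/2,3/4]}$. For a register $w_{\ell,j}$, let $\rho_a$ be the readings of its ports and $s_a(k)$ the claimed signs. Define its score, selector and sign by
$$X_{\ell,j}=\chi(w_{\ell,j})\,\mathbf 1[k\text{ well formed}]\prod_{a}\vartheta_1(s_a(k)\rho_a),$$
$$\operatorname{sel}_{\ell,j}=(1-\vartheta_0(X_{\ell,j}))\prod_{i<j}\vartheta_1(X_{\ell,i}),\qquad b_{\ell,j}=\vartheta_1(X_{\ell,j})\,k_1.$$
At level $0$, let $b_{0,j}$ be the reading of the port. The output $o_\ell\in[-1,1]^\lambda$ has as its $a$th entry the product of the $b_{\ell,j}$ over group $a$.

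A port belonging to $(\ell,j)$ reads memory $(\ell,j)$ through *digit vectors* $d_0,\dots,d_J\in[0,1]^Q$, defined as follows.

* For $i>\ell$, $d_i$ is the vector $\operatorname{sel}_i$.
* For $i\le\ell$ and $\ell\ge1$, $d_i$ is $\chi^+(w_{\ell,j})$ times the basis vector of the $i$th digit of the claimed position.
* For $\ell=0$, $d_0=e_1$.

Each digit vector has at most one nonzero entry. Its entries are nonnegative $C^1$ functions, so the zero entries have zero derivative.

Let $t=\prod_i\|d_i\|_1$. Write $d$ for the list of arguments obtained by tensoring the lowest $r\nu$ digit vectors in groups of $\nu$. Put $\hat y=(1-\vartheta_{[1,2]}(\|y\|^2/400))y$. This map is bounded, is the identity for $\|y\|\le20$, and has derivative of norm at most $9$. The energy of the port is
$$\begin{aligned}\Psi={}&\kappa^3\sum_{s=1}^q\big(\|y^s\|^2-2T^s[d,\hat y^s]+t^2\big)\\&+\|y^0\|^2-2T^0[d,\mathcal D(y^1),\dots,\mathcal D(y^{q-1}),\hat y^0]+t^2\prod_{s=1}^{q-1}\|\mathcal D(y^s)\|^2.\end{aligned}$$

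Finally, let $E_\ell=(Q\kappa^3)^\ell$, so that $Q^\ell\le E_\ell\le Q^{\ell+1}$, and set
$$\Phi=\sum_{\ell=1}^JE_\ell\sum_{j\in[Q]}\Big(Q^{-4}\|w_{\ell,j}-o_{\ell-1}\|^2-X_{\ell,j}\Big)+\sum_{\ell=0}^JQE_\ell\sum_{\text{ports of level }\ell}\Psi.$$
All tensor arguments are bounded. Hence
$$\Phi\ge-Q^{J+c},\qquad \Phi(0)\le Q^{J+c}.\tag{6.1}$$

### 6.2 Approximate stationary points

**Lemma 6.1 (Ports).** Suppose that $\|\nabla_{y^s}\Psi\|\le\varphi\le C\kappa/Q$ for $0\le s\le q$. Then the derivative of $\Psi$ with respect to any nonzero digit entry is at most $C\kappa(\varphi+\eta)$ in absolute value. If $t=1$, the reading equals the stored sign at the selected address.

*Proof.* Choose an address $\omega$ containing the supports of the digit vectors, and write $W^s=W(u^s_\omega)$. Then $T^s[d,\cdot]=tW^s$ for $s\ge1$, and $\|T^0[d,\cdot]\|\le2$.

The second line of $\Psi$ has gradient at most $C\kappa$ in each $y^s$ with $s\ge1$. The hypothesis therefore gives $\|y^s\|<20$ for all $s$, so the truncations are inactive. It then gives
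$$\|y^s-tW^s\|\le C\kappa^{-2}<\varrho\qquad(s\ge1).$$
If such a $y^s$ is within $2\varrho$ of a codeword $W'$, then $|1-t|\le3\varrho$ and $\|W^s-W'\|\le6\varrho$. Thus $W'=W^s$, and $\mathcal D=\phi_{u^s_\omega}\bar u^s_\omega$ near $y^s$.

Put $t'=\prod_{s=1}^{q-1}\phi_{u^s_\omega}(y^s)$. Near the given point, for digits supported on $\omega$,
$$\Psi=\kappa^3\sum_{s\ge1}\|y^s-tW^s\|^2+\|y^0-tt'W^0\|^2-2\sigma G[d,\mathcal D(y^1),\dots,\mathcal D(y^{q-1}),y^0].$$
Differentiating first in $y^0$ and then in $y^s$ gives
$$\|y^0-tt'W^0\|\le\varphi+\eta<\varrho,\qquad \kappa^3\|y^s-tW^s\|\le C\kappa(\varphi+\eta).$$
These estimates bound the digit derivatives as claimed. If $t=1$, then $t'=1$, and both $y^0$ and $y^q$ are within $\varrho$ of their codewords. The reading is then $\xi_\omega$ by (5.1). ∎

**Proposition 6.2.** Suppose that, for each $\ell$, the gradient of $\Phi$ in the variables of level $\ell$ has norm at most $\eta E_\ell$. Then the secret equals $\prod_j\operatorname{sign}(w_{J,j})_1$.

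*Proof.* *Step 1: the tracking terms are weak.* If $D(w_{\ell,j})>1/2$, only the term $Q^{-4}E_\ell\|w_{\ell,j}-o_{\ell-1}\|^2$ depends locally on this register, and so $\|w_{\ell,j}-o_{\ell-1}\|\le1$. In all cases this distance is at most $3\sqrt\lambda$. Hence the derivative of $\Phi$ with respect to $b_{\ell,j}$ is at most $6\sqrt\lambda\,Q^{-3}E_{\ell+1}\le E_\ell/Q$ in absolute value.

*Step 2: each score dominates the lower levels.* Let $a_{\ell,j}$ be the derivative of $\Phi$ with respect to $X_{\ell,j}$, regarded as an independent quantity entering its own term, $b_{\ell,j}$, and $\operatorname{sel}_\ell$. We claim that
$$|a_{\ell,j}+E_\ell|\le E_\ell/2,\tag{6.2}$$
and that Lemma 6.1 applies to every port with $\varphi=C\kappa/Q$.

For the ports of level $0$ this follows from Step 1. Suppose it holds below level $\ell$. Each level has at most $Q\lambda$ ports, so their total contribution to $a_{\ell,j}$ is at most
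$$\sum_{i<\ell}Q\lambda\cdot QE_i\cdot C\kappa^2/Q\le C\lambda E_\ell/\kappa=o(E_\ell).$$
Together with Step 1, this gives (6.2). Outside their own energy, the variables of a level-$\ell$ port enter $\Phi$ only through $X_{\ell,j}$, which is $C\kappa$-Lipschitz in them. Thus $QE_\ell\|\nabla_{y^s}\Psi\|\le C\kappa E_\ell$, completing the induction.

*Step 3: the equation for a register.* Let $w=w_{\ell,j}$. If $D(w)<1/3$, its position digits are locally constant. Otherwise $X_{\ell,j}$ vanishes nearby, so Lemma 6.1 applies to its ports with $\varphi=\eta$. In both cases the position digits contribute at most $C\lambda\kappa\eta QE_\ell\le Q^{-5}E_\ell$ to $\nabla_w\Phi$. Therefore
$$\big\|a_{\ell,j}\nabla_wX_{\ell,j}+2Q^{-4}E_\ell(w-o_{\ell-1})\big\|\le2Q^{-5}E_\ell.\tag{6.3}$$

*Step 4: the recursion.* We prove the following by induction on $\ell$. *If $\operatorname{sel}_i=e_{j_i}$ for all $i>\ell$, then $b_{\ell,j}$ is the sign of the node $(j_J,\dots,j_{\ell+1},j)$ for every $j$.*For $\ell=0$ this is Lemma 6.1. Let $\ell\ge1$, and denote the keys of these nodes by $k^{(j)}$. Whenever $\chi(w_{\ell,j})>0$, the ports of this register have $t=1$ and read correctly. By uniqueness of keys,
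$$X_{\ell,j}=\chi(w_{\ell,j})\,\mathbf 1[\operatorname{sign}w_{\ell,j}=k^{(j)}],$$
and the two sides have the same gradient in $w_{\ell,j}$.

On the support of $\chi$ we have $\|\nabla D\|^2\ge4D$. So $\|\nabla\chi\|$ is bounded below by an absolute constant where $\chi\in[1/4,3/4]$. By (6.2) and (6.3), no score at this level lies in $[1/4,3/4]$.

Suppose that some score is below $1/4$, and let $j$ be the first such index. Then $\operatorname{sel}_\ell=e_j$. The induction hypothesis and the sharing rule give $o_{\ell-1}=k^{(j)}$.

Since $\langle\nabla D(w),w-\operatorname{sign}w\rangle\ge0$ and $a_{\ell,j}<0$, the first vector in (6.3) has nonnegative inner product with $w-k^{(j)}$. It follows that $\|w-k^{(j)}\|\le1/Q$. This forces $X_{\ell,j}>3/4$, a contradiction.

Thus all scores exceed $3/4$, and $b_{\ell,j}=k^{(j)}_1=\operatorname{sign}(w_{\ell,j})_1$. For $\ell=J$ the hypothesis is empty, and the product of these signs is the secret. ∎

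## 7 Oracle complexity

### 7.1 Realization by a smooth objective

The potential $\Phi$ does not have the required smoothness. However, everything in it except the tensors is computed by a small fixed network. Such a network can be enforced by a quartic polynomial, and for $p\ge4$ a quartic contributes nothing to $L$. The following lemma is proved in Appendix A.

**Lemma 7.1 (Quartic lifting).** Let $Z$ be computed by a network of width $S$ and depth $h$, and let $R\ge1$. Suppose that $\Lambda\ge10$ bounds $S$, $h$, $R$, the coefficients, and all intermediate values for $\|x\|\le2R$. There is a polynomial $\mathcal P(x,z,v)\ge0$ of degree at most four, in $\mathcal O(Sh^2\log\Lambda)$ variables, with these properties.

(a) It grows at least quadratically. It is at most $1$ at some point $(0,\bar z,\bar v)$ with $\|\bar z-Z(0)\|\le1/\Lambda$.

(b) Wherever $\|\nabla\mathcal P\|\le\Lambda$, we have $\|x\|\le2R$, $\|z-Z(x)\|\le1/\Lambda$, and
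$$\|\nabla_x\mathcal P+DZ(x)^\top\nabla_z\mathcal P-\mu x\|\le1/\Lambda$$
for some $\mu\ge0$, with $\mu=0$ if $\|x\|<R/2$.

**Proposition 7.2 (The hard family).** Let $p\ge4$ and $mQ^2\le n\le mQ^3$. The tensors determine a function $f\in C^\infty(\mathbb R^n)$ whose order-$q$ oracle has the form required in Proposition 5.3. Under the norm bounds of Lemma 5.2, $f$ satisfies Assumption 2.1, and each of its $\epsilon$-stationary points reveals the secret by a fixed rule, for parameters satisfying
$$L\le Q^cm^{-r(r+1)/2},\qquad \Delta\le Q^{J+c},\qquad \epsilon\ge Q^{-c}.$$
In particular, $K\le Q^{J+c}m^{-\alpha}$. If $J=r\nu-1$, one can also arrange $K\le1$.

*Proof.* *Scaling.* Multiply all variables of level $\ell$ by $Q^\ell$, and let $x$ collect the rescaled variables. Proposition 6.2 applies whenever $\|\nabla_x\Phi\|\le\eta$.

The maps $\chi,\chi^+,\mathcal D,\rho$ and $y\mapsto\hat y$ have compact support. The quadratic terms of $\Phi$ therefore give
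$$\langle\nabla\Phi(x),x\rangle\ge Q^{-C}\|x\|^2-Q^C(1+\|x\|).$$
Choose $R\le Q^C$ so that the right side is at least $\|x\|$ for $\|x\|\ge R/2$.

*The network.* For each tensor term of each level-$\ell$ port, let $Z(x)$ output its arguments, multiplied by the following factors.

| Argument | Factor |
|---|---|
| $d_{(b-1)\nu}\otimes\dots\otimes d_{b\nu-1}$, $1\le b\le r$ | $m^{b-1}$ |
| $d_i$, $i\ge r\nu$ | $R_\ell:=\max\{m^r,Q^\ell\}$ |
| $\mathcal D(y^s)$ | $1$ |
| $\hat y^s$ | $Q^\ell$ |

The digit $d_i$ depends only on variables of level $\max\{i,\ell\}$, and it is $Q^c$-Lipschitz before rescaling. Hence all these outputs are $Q^c$-Lipschitz in $x$.

Add one output $z_0=\Phi_0(x)/R_*$, where $\Phi_0$ is $\Phi$ without its tensor terms and $R_*\le Q^C$ bounds $\|\nabla\Phi_0\|$ for $\|x\|\le2R$. Then $\|DZ\|\le Q^c$ on that ball.

The map $Z$ does not depend on any random data. It is computed by a network of width $CQ\lambda gm$ and depth $(\log Q)^C$, with coefficients and intermediate values at most $Q^C$ on the ball. To see this, round the registers with $\vartheta_{[-1/2,1/2]}$, extend Boolean gates multilinearly, and use Lemma 5.1. The rounding is exact wherever it is not multiplied by zero.

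*The tensor part.* In the output coordinates, each tensor term of level $\ell$ is a multilinear form of degree at most $p+e$, where $e=J+1-r\nu$. Including its weight, its norm is at most
$$Q^cm^{-r(r-1)/2}R_\ell^{-e}.$$
Multiply it by a smooth radial cutoff in its arguments, equal to $1$ up to radius $CR_\ell$ and to $0$ beyond $2CR_\ell$. For large $C$, the cutoff is inactive near the range of $Z$. By the product rule, the derivative of order $p+1$ of the result has norm at most
$$CQ^cm^{-r(r-1)/2}R_\ell^{-1}\le CQ^cm^{-r(r+1)/2}.\tag{7.1}$$
Let $H(z)$ be $R_*z_0$ plus the sum of these terms, of which there are at most $Q^c$. Then $H\circ Z=\Phi$, and the first two derivatives of $H$ are globally bounded by $Q^C$.

*The objective.* Apply Lemma 7.1 with $\Lambda$ a sufficiently large fixed power of $Q$, and set
$$f(x,z,v)=\mathcal P(x,z,v)+H(z).$$
This uses at most $mQ^2$ variables. Add the squared norm of any remaining coordinates, and translate $(0,\bar z,\bar v)$ to the origin. Since $\nabla^p\mathcal P$ is constant, (7.1) gives the bound on $L$.

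If $\|\nabla f\|\le\epsilon\le1$, then $\|\nabla\mathcal P\|\le\Lambda$. Lemma 7.1(b) gives
$$\|\nabla\Phi(x)+\mu x\|\le(1+Q^c)\epsilon+Q^C/\Lambda.$$
Take $\epsilon=Q^{-c'}$, with $c'$ depending only on $p$, so that the right side is at most $\eta$. The choice of $R$ then excludes $\|x\|\ge R/2$. So $\mu=0$, and Proposition 6.2 recovers the secret.

The function $f$ is coercive. At a global minimizer, Lemma 7.1(b) gives $f\ge H(z)\ge\Phi(x)-1$. Its initial value is at most $\Phi(0)+2$. Thus (6.1) bounds $\Delta$.

The reply $\mathcal F_q$ depends on $T^0$ only through the partial derivatives of order at most $q$ of its multilinear forms, one form for each port. There are at most $CQ\lambda(gm)^q\le Q^{p+1}m^q$ of these. They are linear in $T^0$, with coefficients that are polynomials of bounded degree in the query point.

Finally, suppose that $J=r\nu-1$, so $e=0$. The cutoff radii can then be increased to any fixed power of $Q$ without changing $Z$, $\epsilon$, or the bound on $\Delta$. By (7.1), this makes $L$ small enough that $K\le1$. ∎

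### 7.2 The lower bound

**Theorem 7.3 (Quantum lower bound).** Let $p\ge4$, $0\le q<p$, $r=p-\max\{q,1\}$, and $\delta,A>0$. There is $n_0=n_0(p,\delta,A)$ such that the following holds for $n\ge n_0$ and $1\le K\le n^A$. Every correct quantum order-$q$ algorithm of precision $\beta$ makes
$$\boxed{N\ \ge\ \frac{n^{-\delta}}{\beta}\Big(n^r+n^{r(r+1)/(2p)}L^{1/p}\Delta\,\epsilon^{-(p+1)/p}\Big)}$$
queries. If $q\le1$, the bound holds with $\beta$ replaced by $1$ for every correct algorithm, whatever its query set.

*Proof.* We may assume $q\ge1$. The transformations $f\mapsto af(b\,\cdot)$, with the corresponding change of $\epsilon$, preserve $K$. A family from Proposition 7.2 whose parameter is at most the given $K$ can therefore be rescaled into the given class.

Run the algorithm on such a family, and suppose that $N\le Q^{J-c}/\beta$, with $\beta$ omitted when $q=1$. Fix public words satisfying both Lemma 5.2 and Proposition 5.3. Let $\pi(\xi)$ be the probability that the sign decoded from the output is $+1$.

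For every $\xi$ generated by the tree, the norm bounds hold with probability $1-o(1)$. The decoded sign is therefore correct with probability at least $2/3-o(1)$. So the means of $\pi$ for the two secrets differ by at least $1/3-o(1)$. But $\pi$ is uniformly within $o(1)$ of a polynomial of degree below $Q^J$, contradicting Proposition 4.4. Thus
$$N>Q^{J-c}/\beta.\tag{7.2}$$

It remains to choose the parameters. Fix a large $\nu$, put $\bar J=\lceil(A+p)(\nu+3)\rceil$, and take $B$ from Lemma 5.1. Let $Q$ be the largest power of $B$ with $Q^{\nu+2}\le n$. For large $n$ we have $n\le Q^{\nu+3}$.

With $J=r\nu-1$, the hard family has parameter at most $1$, and (7.2) gives $\beta N\ge Q^{-c}n^r$.

Next let $J$ be the largest integer with $Q^{J+c}m^{-\alpha}\le K$, for the constant of Proposition 7.2. Then $J\le\bar J$. If $J\ge r\nu-1$, (7.2) gives $\beta N\ge Q^{-c}n^\alpha K$, with a larger $c$. Otherwise $n^\alpha K\le Q^cn^r$, and the previous bound gives the same conclusion.

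Altogether, $\beta N\ge Q^{-c}(n^r+n^\alpha K)$. Since $Q^c\le n^{c/\nu}$ and $c$ depends only on $p$, it suffices to take $\nu\ge\max\{20,c/\delta\}$. ∎

**Corollary 7.4.** Fix $p\ge4$, $0\le q<p$ and $A>0$, and let $1\le K\le n^A$. If $q\ge2$, restrict the precision to a value $\beta=n^{o(1)}$ that is at least the one used in Theorem 3.2. The optimal quantum query complexity is then
$$n^{o(1)}\big(n^r+n^{r(r+1)/(2p)}K\big),$$
where the $o(1)$ may have either sign. For $q\ge1$, quantum algorithms improve on classical deterministic ones by at most a factor $n^{o(1)}$.

## 8 Conclusions

For $p\ge4$, polynomially bounded $K$, and the precision model above, refreshing the tensor of order $q+b$ every $n^b$ steps gives the optimal power of $n$. The lower bound mirrors this schedule. The address arguments have scales $1,m,\dots,m^{r-1}$ and the cutoff has scale $m^r$. Their product is the factor $m^{r(r+1)/2}$ in (7.1).

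The result has several limits. The two bounds differ by $n^{o(1)}$, and the dependence on query precision remains for $q\ge2$. The hard objectives contain a very stiff quartic, so the proof covers neither $p\le3$ nor classes with prescribed lower-order Lipschitz constants. Finally, we count only oracle queries, not the work needed to solve the model problems.

## Appendix A. Technical proofs

**Proof of Lemma 5.1.** Consider Wozencraft's codes $u\mapsto(u,\theta u)$, where $u\in\mathbb F_{2^B}$ and $\theta\ne0$. A nonzero binary word lies in at most one of them. At most $2^{0.94B}$ words of length $2B$ have relative weight at most $1/10$. So, for large $B$, one of these codes has relative distance greater than $1/10$.

Write $m=B^h$ and take the $h$-fold tensor power of this code. It consists of $g=2^h$ invertible blocks. Put $\varrho=20^{-h/2}/8$. If $B$ is large enough, then $g\le\kappa$ and $\varrho\ge1/\kappa$ for large $Q$.

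Given $y$, form the array with entries $1-\vartheta_{[-1/2,1/2]}(\sqrt{gm}\,y_a)\in[0,1]$. If $\|y-W(u)\|\le4\varrho$, less than a $20^{-h}$ fraction of the entries differ from the binary codeword.

Along each axis in turn, apply the multilinear extension of a nearest-codeword decoder of the base code. A line with at most a $1/20$ fraction of incorrect entries is decoded exactly, even if those entries are fractional. Call an index in the remaining axes bad if more than a $1/20$ fraction of its extensions were bad at the preceding stage. Each stage multiplies the density of bad indices by at most $20$. After $h$ stages there are none, so the output $\tilde u(y)\in[0,1]^m$ equals $u$. In particular, the closed balls of radius $4\varrho$ about distinct codewords are disjoint.

For arbitrary $y$, put
$$\gamma=1-\vartheta_{[0,1/10]}\Big(\sum_a\tilde u_a(1-\tilde u_a)\Big),\qquad \hat u_a=\vartheta_{[1/4,3/4]}(\tilde u_a).$$
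If $\gamma>0$, then $\hat u$ is binary. Re-encode it with multilinear gates and compute $\gamma\,\phi_{\hat u}(y)$. If this is nonzero, then $y$ is within $2\varrho$ of $W(\hat u)$, so decoding was exact and $\gamma=1$. Conversely, decoding is exact on the support of every $\phi_u$. The computed quantity therefore equals $\sum_u\phi_u(y)$ everywhere.

Multiplying by the normalized sign vector of $\hat u$ gives $\mathcal D$. Two copies and a parity tree give $\rho$. The size and magnitude bounds follow from the construction, since $B$ is constant. ∎

**Proof of Lemma 7.1.** *Step 1: polynomial gates.* Let $N(s)=(3s-s^3)/2$, and let $N_k$ be its $k$th iterate. On $[-1,1]$, $N$ preserves signs and $0\le1-N(s)^2\le(1-s^2)^2$. Hence
$$|N_k(s)-\operatorname{sign}s|\le e^{-2^ks^2},\qquad 0\le N_k'(s)\le(3/2)^ke^{-(2^k-1)s^2}.$$
Thus $s^2N_k(s)$ approximates $s|s|$ in $C^1[-1,1]$ with error $\mathcal O((3/4)^k)$.

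Rescale this approximation to $[-2\Lambda,2\Lambda]$ and use it at every such gate. On the relevant range, the derivative of each original layer is bounded by $\Lambda^{\mathcal O(1)}$ and has Lipschitz constant $\Lambda^{\mathcal O(1)}$. Errors are therefore amplified by at most $\Lambda^{\mathcal O(h)}$. We obtain a network with only quadratic gates, of width $\mathcal O(S)$ and depth $h_1=\mathcal O(h^2\log\Lambda)$. Its output $Z_1$ is within $\Lambda^{-3}$ of $Z$ in $C^1$ on $\|x\|\le2R$.

*Step 2: the polynomial.* Homogenize the layers by carrying an extra input $\tau$, which is squared at each layer. They become equations $v_i=P_i(v_{i-1})$ with homogeneous quadratic $P_i$, where $v_0=(\tau,x)$ and $v_{h_1}=z$. The output $Z_2$ satisfies $Z_2(1,x)=Z_1(x)$.

Choose $\Lambda_1\ge2^{h_1}\Lambda^3$ bounding the $C^2$ norm of $Z_2$ on $\{|\tau|\le2,\ \|x\|\le2R\}$. We may take $\log\Lambda_1=\mathcal O(2^{h_1}\log\Lambda)$. Put $c_0=\Lambda_1^{-4}$ and $M_0=\Lambda_1^8$.

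Add the equations $a_1=\|x\|^2/R^2$ and $a_i=a_{i-1}^2$ for $2\le i\le k$, where $k$ is minimal with $2^{2^k}\ge4M_0$. Then $k=\mathcal O(h_1+\log\Lambda)$.

Let $\mathbf r$ list the residuals of all the equations, and let $u=(v_1,\dots,v_{h_1-1},a_1,\dots,a_k)$. Define
$$\mathcal P=M\|\mathbf r\|^2+a_k^2+M_0(\tau-1)^2+c_0(\|x\|^2+\|z\|^2)+\sqrt\zeta\,\|u\|^2,$$
regarded as a polynomial in $x$, $z$ and $v=(\tau,\zeta u)$. We choose $\zeta>0$ sufficiently small and then $M$ sufficiently large. The growth claim is clear, and the point with $x=0$, $\tau=1$, $\mathbf r=0$ proves the rest of (a).

*Step 3: confinement.* Suppose that $\|\nabla\mathcal P\|\le\Lambda$. Then $\|\nabla_u\mathcal P\|\le\zeta\Lambda$. Give $\tau$ and $x$ weight $1$, and give $v_i$ and $a_i$ weight $2^i$. Every residual is weighted homogeneous.

Multiply each partial derivative of $\mathcal P$ by its variable and its weight, and add. Euler's identity, together with $b|s|-b's^2\le b^2/(4b')$, gives for small $\zeta$
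$$\begin{aligned}M\|\mathbf r\|^2+a_k^2&+2M_0\tau(\tau-1)-\Lambda|\tau|\\&+c_0(\|x\|^2+\|z\|^2)+\sqrt\zeta\,\|u\|^2\ \le\ 2^{h_1}\Lambda^2/c_0+1\ \le\ \Lambda_1^6.\end{aligned}$$
It follows that $|\tau|<2$ and $a_k^2\le2M_0$. Moreover, all such points lie in a compact set independent of $M$, and $\mathbf r\to0$ uniformly as $M\to\infty$.

When $\mathbf r=0$, we have $a_k^2=V(x):=(\|x\|/R)^{2^{k+1}}$. By the choice of $k$, therefore, $\|x\|<2R$ once $M$ is large.

*Step 4: the reduced gradient.* The equations are triangular, so $(\tau,x,\mathbf r)$ are global polynomial coordinates. Differentiating $\mathcal P$ in $x$ or $\tau$ with $\mathbf r$ fixed removes the term containing $M$. The chain rule gives
$$\nabla_x\mathcal P+(D_xZ_2)^\top\nabla_z\mathcal P=\nabla V+c_0\nabla_x(\|x\|^2+\|Z_2\|^2)+o(1),$$
$$\partial_\tau\mathcal P+\langle\partial_\tau Z_2,\nabla_z\mathcal P\rangle=2M_0(\tau-1)+c_0\partial_\tau\|Z_2\|^2+o(1).$$
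Also $z=Z_2(\tau,x)+o(1)$. These errors vanish uniformly when first $M\to\infty$ and then $\zeta\to0$, because the limiting set $\{\mathbf r=0,\ |\tau|\le2,\ \|x\|\le2R\}$ does not depend on $\zeta$.

The second identity gives $|\tau-1|\le\Lambda_1^{-5}$. Hence $Z_2(\tau,\cdot)$ is within $2\Lambda^{-3}$ of $Z$ in $C^1$. In the first identity, the term with $c_0$ is $\mathcal O(\Lambda_1^{-2})$. Finally, $\nabla V(x)$ is a nonnegative multiple of $x$, and it has norm at most $1/\Lambda_1$ for $\|x\|<R/2$. This proves (b). ∎

## References

1. Aaronson S, Ben-David S, Kothari R (2016) Separations in query complexity using cheat sheets. Proc. STOC.
2. Adil D, Bullins B, Sidford A, Zhang C (2025) Balancing gradient and Hessian queries in non-convex optimization. Preprint.
3. Ambainis A (2005) Polynomial degree and lower bounds in quantum complexity: collision and element distinctness with small range. Theory of Computing 1:37–46.
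4. Beals R, Buhrman H, Cleve R, Mosca M, de Wolf R (2001) Quantum lower bounds by polynomials. Journal of the ACM 48:778–797.
5. Birgin EG, Gardenghi JL, Martínez JM, Santos SA, Toint PL (2017) Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. Mathematical Programming 163:359–368.
6. Bun M, Thaler J (2020) A nearly optimal lower bound on the approximate degree of AC⁰. SIAM Journal on Computing 49(4).
7. Carmon Y, Duchi JC, Hinder O, Sidford A (2020) Lower bounds for finding stationary points I. Mathematical Programming 184:71–120.
8. Justesen J (1972) A class of constructive asymptotically good algebraic codes. IEEE Transactions on Information Theory 18:652–656. (Describes the Wozencraft codes used in Appendix A.)
9. Doikov N, Grapiglia GN (2026) On the complexity of lower-order implementations of higher-order methods. Mathematical Programming. arXiv:2510.07992.
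10. Fearnley J, Goldberg PW, Hollender A, Savani R (2024) The complexity of computing KKT solutions of quadratic programs. Proc. STOC. arXiv:2311.13738.
11. Garg A, Kothari R, Netrapalli P, Sherif S (2021) No quantum speedup over gradient descent for non-smooth convex optimization. Proc. ITCS. arXiv:2010.01801.
12. Gilyén A, Arunachalam S, Wiebe N (2019) Optimizing quantum optimization algorithms via faster quantum gradient computation. Proc. SODA.
13. Harsha P, Mitropolsky D, Rosen A (2023) Downward self-reducibility in TFNP. Proc. ITCS.
14. Impagliazzo R, Levin LA, Luby M (1989) Pseudo-random generation from one-way functions. Proc. STOC.
15. Jordan SP (2005) Fast quantum algorithm for numerical gradient estimation. Physical Review Letters 95:050501.
16. Kabgani A (2026) Multi-rate high-order regularization with an order-$(p-2)$ oracle. arXiv:2611.01819.
17. Nisan N, Szegedy M (1994) On the degree of Boolean functions as real polynomials. Computational Complexity 4:301–313.
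18. Sherstov AA (2012) Strong direct product theorems for quantum communication and query complexity. SIAM Journal on Computing 41:1122–1165.
19. Shi Y, Zhu Y (2009) Quantum communication complexity of block-composed functions. Quantum Information and Computation 9:444–460.
20. Wu W, Zhang H, Zhang C, Li Y, Zheng C, Fang C, Li H, Lin Z (2026) Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208.
21. Zhang C, Li T (2023) Quantum lower bounds for finding stationary points of nonconvex functions. Proc. ICML.
22. Zhou D (2026) Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.
23. Zhou H, Sugiyama M, Suzuki T (2026) Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791.
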